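# Beyond Majority-Vote: Sharp Thresholds for Binary Sequence Reconstruction under Linearly Many Random Substitutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many random channel outputs determine a binary sequence of length $k$ when each output carries a uniformly random error pattern of weight exactly $t$, where $p_0k\le t<k/2$ for a fixed $p_0>0$. Let $H_N$ be the entropy, in nats, of a uniform bit given $N$ copies of it, each flipped independently with probability $t/k$. We prove that reconstruction from $N$ outputs has a sharp threshold at $kH_N=\frac N2\ln N$. Bit-wise majority-vote needs $kH_N=O(1)$, and the best weighted majority-vote, which a linear program finds, needs $kH_N=O(N)$. For $t=(k-1)/2$, these three decoders need asymptotically $2k/\log_2k$, $2k^2\ln k$ and $\Theta(k)$ outputs, respectively. We also find the sharp threshold for uniformly random patterns of weight at most $t$, provided in addition that $(k-2t)/\sqrt k\to\infty$, and attain it to first order with a linear-time decoder. Majority-vote is worst-case optimal for that channel, yet on random outputs it can be suboptimal by an unbounded factor.

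## I. Introduction

In Levenshtein's sequence reconstruction problem [1], a decoder must recover a sequence from several distinct noisy copies. When each copy has at most $t$ substitutions, Levenshtein found the number of copies needed in the worst case and showed that bit-wise majority-vote attains it. Papadopoulou, Yehezkeally, Rameshwar and Wachter-Zeh [2] recently treated binary copies with *exactly* $t<k/2$ substitutions. They showed that the worst-case number is $2\binom{k-2}{t-1}+1$, and that majority-vote needs more when $t\ge2$.

These numbers are exponential in $k$ when $t=\Theta(k)$, but typical outputs identify the sequence much sooner. The exact-$t$ model was introduced in [3] to study this average case, and the expected number of outputs needed by majority-vote was bounded there. The time at which majority-vote first succeeds was estimated numerically in [2]. For the up-to-$t$ channel, majority-vote on random outputs was studied in [4], and conditions for reconstruction below the worst-case number were given in [5]. To our knowledge, the number of random outputs needed by an *optimal* decoder has not been determined for either channel.

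In the present work we determine this number for $t=\Theta(k)$. We cover all such $t<k/2$ for the exact-$t$ channel, and those with $(k-2t)/\sqrt k\to\infty$ for the up-to-$t$ channel. The answer reflects two roles of an output. Its entries are votes, and $N$ votes per position leave $kH_N$ nats of uncertainty. Its error weight is a check on the whole sequence, and $N$ exact checks remove a further $\frac N2\ln N$ nats. The same balance gives the number of surviving candidates and the optimal coding redundancy. We then give efficient decoders. They are optimal to first order throughout our range for the up-to-$t$ channel, and for the exact-$t$ channel whenever $(k-2t)/\sqrt k$ outgrows every power of $\ln k$.

Each role has a history. The entropy $H_N$ belongs to the theory of memoryless multi-view channels [6]. Exact checks arise in coin weighing, where the constant in $2k/\log_2k$ goes back to Erdős and Rényi [7], and in pooled data, whose sharp threshold for random pools is due to [8], [9]. In those problems the queries are independent of the hidden sequence. Here the same outputs supply both votes and checks, and the main difficulty is this dependence. Our converse adapts the outcome-counting argument of [7], [9], using the votes as side information in the manner of Slepian and Wolf [10].

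Section II sets up the model and analyzes majority-vote. Section III proves the sharp threshold. Section IV presents the efficient decoders.

## II. Preliminaries & System Setup

### A. Notation

We write bits as $\pm1$, so that $\langle\mathbf a,\mathbf b\rangle=k-2d_{\mathrm H}(\mathbf a,\mathbf b)$. We put $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. For $1\le t<k/2$, define
$$p=\frac tk,\quad \Delta=k-2t,\quad \delta=\frac\Delta k,\quad \lambda=k\delta^2,\quad \theta=\ln\frac{1-p}{p},\quad \beta=\frac12\ln\frac1{1-\delta^2}.$$
Limits are taken as $k\to\infty$, and "w.h.p." means with probability tending to one.

**Standing assumption.** Except in Remark 1, $p_0\le p<1/2$ for a fixed $p_0>0$. For the up-to-$t$ channel we also assume $\lambda\to\infty$.

The letters $c,C$ denote positive constants that depend only on $p_0$ and may change from line to line. We write $\asymp$ for equality up to constant factors. Thus $\theta\asymp\delta$ and $\beta\asymp\delta^2$. Besides standard concentration inequalities, we use three known facts.

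- **(F1)** [11] A sum of $n\ge1$ independent signs, each equal to $+1$ with probability in $[c,1-c]$, takes any given value with probability at most $C/\sqrt n$.
- **(F2)** [12] The expectation of a convex function of a sample sum is no larger without replacement than with replacement. In particular, Chernoff bounds hold without replacement.
- **(F3)** [13] The entries of a uniformly permuted vector are negatively associated, as are two negatively correlated signs, and independent unions preserve this property. It implies $\mathbb E\prod f_j\le\prod\mathbb Ef_j$ for nonnegative functions of disjoint sets of variables that are all nondecreasing or all nonincreasing.

### B. System Setup and Channel Model

**Definition 1.** On input $\mathbf u\in\{\pm1\}^k$, the *random exact-$t$ channel* outputs $N$ independent uniform points $\mathbf y_1,\dots,\mathbf y_N$ of the Hamming sphere of radius $t$ around $\mathbf u$. The *random up-to-$t$ channel* uses the Hamming ball instead.

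For $N\le k^{O(1)}$ the outputs are distinct w.h.p., so our thresholds also apply to distinct outputs as in [2], [3].

Let $\Xi=\{0\}$ for the exact-$t$ channel and $\Xi=\{0,2,4,\dots\}$ for the up-to-$t$ channel. Let $\mathbf Y$ be the matrix with rows $\mathbf y_i$. The set of candidates is
$$U=\{\mathbf v\in\{\pm1\}^k:\langle\mathbf y_i,\mathbf v\rangle-\Delta\in\Xi\text{ for all }i\in[N]\}.$$
We take $\mathbf u$ to be uniform, so an optimal decoder succeeds with probability $\mathbb E[1/|U|]$. A decoder has *threshold* $n$ if, for every fixed $\varepsilon>0$, it succeeds w.h.p. when $N\ge(1+\varepsilon)n$ and fails w.h.p. when $N\le(1-\varepsilon)n$.

The *error matrix* $\mathbf X$ has entries $X_{ij}=\mathbf y_i[j]\,\mathbf u[j]$ and columns $\mathbf X_j$. It is independent of $\mathbf u$. Define
$$s_j=\sum_iX_{ij},\qquad L_j=\theta s_j,\qquad \ell_j=\ln(1+e^{-L_j}),\qquad \xi_i=\sum_jX_{ij}-\Delta .$$
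We drop the index when discussing a single row or column. Call $D\subseteq[k]$ *feasible* if flipping $\mathbf u$ on $D$ gives a candidate, that is, if
$$\xi_i'\triangleq\xi_i-2\sum_{j\in D}X_{ij}\in\Xi\quad\text{for all }i. \tag{1}$$
Then $|U|$ is the number of feasible sets.

### C. Comparison with the Memoryless Channel

Let $\mathbb Q$ be the true law of $\mathbf X$, to which "w.h.p." refers. Under $\mathbb P$ the entries are independent and equal $-1$ with probability $p$. Under $\mathbb P_0$ they are independent and fair. Put
$$H_N=\mathbb E_{\mathbb P}\,\ell,\qquad \pi_N=\mathbb P(s<0)+\tfrac12\mathbb P(s=0).$$
Under $\mathbb P$, the posterior probability of the true bit $j$ is $e^{-\ell_j}$. Hence $H_N$ is the entropy described in the abstract. For one column $\mathbf x$,
$$\mathbb P(\mathbf x)=e^{-\beta N+L/2}\,\mathbb P_0(\mathbf x). \tag{2}$$

**Lemma 1.** For all real $p\in[p_0,1/2)$ and all $N\ge1$,
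$$\pi_N\asymp H_N\asymp\mathbb E_{\mathbb P}\,e^{-L/2-|L|/8}\asymp\frac{e^{-\beta N}}{1+\delta\sqrt N}.$$

*Proof.* We have $\mathbb P_0(s=m)\le C/\sqrt N$ for all $m$, and $\mathbb P_0(s=m)\ge c/\sqrt N$ when $|m|\le\sqrt N$ and $m\equiv N\pmod 2$. Therefore
$$\mathbb E_{\mathbb P_0}e^{-a|L|}\asymp(1+\delta\sqrt N)^{-1}\qquad\text{for }a\in\{\tfrac18,\tfrac12\}. \tag{3}$$
By (2) and symmetry, $2\pi_N=e^{-\beta N}\mathbb E_{\mathbb P_0}e^{-|L|/2}=\mathbb E_{\mathbb P}\min(1,e^{-L})$. The claim follows from (2), (3) and
$$(\ln2)\min(1,e^{-L})\le\ell\le Ce^{-L/2-|L|/8}.\qquad\blacksquare$$

Let $g(x)=e^{-\theta x/2}\mathbb 1\{x\in\Xi\}$ and $z=\mathbb E_{\mathbb P}\,g(\xi)$. The $\mathbb P$-probability of a row is proportional to $e^{\theta\xi/2}$, so
$$\frac{d\mathbb Q}{d\mathbb P}=\prod_{i=1}^N\frac{g(\xi_i)}z. \tag{4}$$
The number $\omega=\sum_xg(x)$ measures the uncertainty in the error weight of an output. It equals $1$ for the exact-$t$ channel and $(1-p)/\delta$ for the up-to-$t$ channel. In both cases $1\le\omega\le1/\delta$. The central quantities of this paper are
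$$\Sigma=kH_N,\qquad \Gamma=\frac{\sqrt N}{\omega},\qquad \Phi=N\ln\Gamma,\qquad \Lambda=\Sigma+\Phi .$$
Note that $N=o(\Lambda)$ when $\Gamma\to\infty$.

**Lemma 2.** The following hold for both channels.

1. $z\ge c\omega/\sqrt k$ and $\mathbb E_{\mathbb Q}\,\xi^2\le C\omega^2$.
2. If an event $A$ is determined by $\mathbf u$ and a fixed set of at most $(1-\eta)k$ columns, then $\mathbb Q(A)\le(C/\sqrt\eta)^N\,\mathbb P(A)$.
3. If $\Gamma\to\infty$, then for fixed $\varepsilon\in(0,1)$ and any deterministic $J\subseteq[k]$, w.h.p. $\big|\sum_{j\in J}\ell_j-|J|H_N\big|\le\varepsilon\Lambda$.

*Proof.* By Stirling's formula, $\mathbb P(\xi=2m)\ge c/\sqrt k$ for $0\le m\le\sqrt k$. Since $\omega\le\sqrt k$ and $g(x)\ge c$ for $x\in\Xi\cap[0,2\omega]$, the bound on $z$ follows. Then (F1) gives $\mathbb E_{\mathbb Q}\xi^2\le(C/\omega)\sum_xx^2g(x)\le C\omega^2$.

For part 2, condition on $\mathbf u$ and the given columns. By (F1), each independent factor in (4) has conditional mean at most $C\omega/(z\sqrt{\eta k})\le C/\sqrt\eta$.

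For part 3, we may assume $|J|\le\lceil k/2\rceil$ by splitting $J$ in two. Lemma 1 gives $\mathbb E_{\mathbb P}[\ell^2e^{\ell/4}]\le CH_N$, so $\ln\mathbb E_{\mathbb P}e^{a\ell}\le(a+Ca^2)H_N$ for $|a|\le1/4$. By Chernoff's bound, the deviation has $\mathbb P$-probability at most $2e^{-c\varepsilon^2\Lambda}$. Now apply part 2 and $N=o(\Lambda)$. ∎

Under $\mathbb Q$, the entries of any single column are independent, with mean
$$\delta'=\delta+\mathbb E_{\mathbb Q}\xi/k=(1+o(1))\delta,\qquad\delta'\ge\delta. \tag{5}$$
For the exact-$t$ channel, $\delta'=\delta$.

### D. Majority-Vote Decoder

Bit-wise majority-vote succeeds when all $s_j$ are positive. Its analysis is routine and serves as our baseline.

**Theorem 1.** On both channels, majority-vote has threshold $\beta^{-1}\ln k$. On the exact-$t$ channel, its success probability lies between $1-C\Sigma$ and $e^{-c\Sigma}$.

*Proof.* By Chernoff's bound, the failure probability is at most $ke^{-\beta N}$ on both channels. On the exact-$t$ channel, a union bound and (F3) place the success probability between $1-2k\pi_N$ and $(1-\pi_N)^k$. Lemma 1 gives the stated bounds, and shows that $\Sigma\ge k^{\varepsilon-o(1)}$ when $N\le(1-\varepsilon)\beta^{-1}\ln k$.

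On the up-to-$t$ channel, a row sum has variance at most $C\omega^2=o(k)$, while each entry has variance at least $c$. Two entries of a row are therefore negatively correlated. By (F3), so are the events $\{s_j\le0\}$ for two different columns. For $N\le(1-\varepsilon)\beta^{-1}\ln k$, their expected number tends to infinity, by Lemma 1 applied with $\delta'$ in place of $\delta$. Chebyshev's inequality completes the proof. ∎

Summing $e^{-c\Sigma}$ over all $N\le(1-\varepsilon)\beta^{-1}\ln k=O(k^2\ln k)$ gives $o(1)$. Hence the early-termination time simulated in [2] is w.h.p. $(1+o(1))\beta^{-1}\ln k$.

**Remark 1.** On the exact-$t$ channel with $t=o(k)$, little can be gained over majority-vote. The bound $ke^{-\beta N}$ still holds. Conversely, let $N\le(1-\varepsilon)\beta^{-1}\ln k$ be positive and even, so that $N=o(\ln k)$. Fix a column pattern $\mathbf x$ with sum zero. The number of columns equal to $\mathbf x$ has mean $ke^{-\beta N}2^{-N}\to\infty$. Its variance is at most its mean, because the indicators are negatively correlated row by row. The same holds for $-\mathbf x$. Any two opposite columns form a feasible set, so every decoder fails w.h.p.

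Table I summarizes our thresholds. The function $\alpha$ is defined in Corollary 3.

**Table I. Thresholds for $p_0k\le t<k/2$**

| Channel and regime | Majority-vote | Decoders of Section IV | Optimal decoder |
|---|---|---|---|
| Exact-$t$, $\lambda=O(1)$ | $\beta^{-1}\ln k$ | $\Theta(k)$ | $2k/\log_2k$ |
| Exact-$t$, $\lambda\to\infty$, $\lambda/\ln k\to\kappa<\infty$ | $\beta^{-1}\ln k$ | $\beta^{-1}\ln\lambda$ | $\alpha(\kappa)\,k/\ln k$ |
| Exact-$t$, $\lambda/\ln k\to\infty$ | $\beta^{-1}\ln k$ | $\beta^{-1}\ln\lambda$ | $\beta^{-1}\ln(\lambda/\ln k)$ |
| Up-to-$t$, $\lambda\to\infty$ | $\beta^{-1}\ln k$ | $\beta^{-1}\ln\lambda$ | $\beta^{-1}\ln\lambda$ |

## III. Optimal Decoding: Guarantees and Limitations

In this section we show that reconstruction becomes possible when $\Phi$ overtakes $\Sigma$.

### A. Two Auxiliary Estimates

Let $\rho_d$ be the $\mathbb Q$-probability that one row satisfies (1) for a given set $D$ of size $d$.

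**Lemma 3.** For large $k$,
$$\rho_d\le\exp\big(-\beta d-c\min(1,\sqrt d/\omega)\big)\quad(1\le d\le k/2),\qquad \rho_d\le e^{-\beta k/3}\quad(d>k/2).$$

*Proof.* Let $a$ be the sum of the row over $D$. On the exact-$t$ channel, $\rho_d=\mathbb Q(a=0)$. On the up-to-$t$ channel, every row with $a\le0$ satisfies (1), and flipping $D$ permutes the rows that satisfy (1). Hence
$$\rho_d=\mathbb Q(a\le0)+\mathbb Q(a<0). \tag{6}$$
Conditioning on the error weight and using (F2) gives $\mathbb Q(a\le0)\le e^{-\beta d}$. This proves the second bound, since $\beta k\ge\lambda/2\to\infty$ on the up-to-$t$ channel.

Next let $d=2m\le k/2+1$. For $m\le t'\le t$,
$$\frac{2^d\binom{k-d}{t'-m}}{\binom k{t'}}=\prod_{i=0}^{m-1}\frac{(k-2i)^2-(k-2t')^2}{(k-2i)(k-2i-1)}\le(1-\delta^2)^m\prod_{i=0}^{m-1}\frac{k-2i}{k-2i-1}\le e^{-\beta d+d/k}. \tag{7}$$
The left side vanishes for $t'<m$. On the exact-$t$ channel, $\rho_d=0$ for odd $d$. For even $d\le k/2$, (7) gives
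$$\rho_d\le2^{-d}\tbinom dm e^{-\beta d+1/2}\le\tfrac{\sqrt e}2\,e^{-\beta d},$$
which proves the first bound for that channel.

On the up-to-$t$ channel, (6) is twice the error probability of a majority-vote among $d$ exchangeable signs, with ties broken fairly. Deleting one of $2m$ such signs at random breaks a tie fairly and preserves a strict majority. Thus $\rho_{2m-1}=\rho_{2m}$, and it suffices to treat $d=2m\le k/2+1$.

Let $V(r)=\sum_{i\le r}\binom{k-d}i$. The number of rows in the ball that satisfy (1) is $\sum_{|i|\le m}\binom d{m+i}V(t-m-|i|)$. Comparing consecutive binomial coefficients gives $V(r-1)\le e^{-\theta}V(r)$ for $r\le t-m$. Summing (7) over $t'\le t$, we obtain
$$\rho_d\le e^{-\beta d+d/k}\,\mathbb E\,e^{-\theta|S|/2},$$
where $S$ is a sum of $d$ fair signs.

Put $x=\delta\sqrt d$. The expectation is at most $1/(1+cx)$. For large $x$ this follows from (3), and for bounded $x$ it follows from $\Pr(|S|\ge\sqrt d/2)\ge c$. Finally, $d/k\le\min(1,x^2/\lambda)\le\frac12\ln(1+cx)$ once $\lambda$ is large. So $\rho_d\le e^{-\beta d}(1+cx)^{-1/2}$, which suffices because $x\asymp\sqrt d/\omega$. ∎

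The next lemma shows that the errors of majority-vote have a limited effect on the checks.

**Lemma 4.** Suppose $\Gamma\to\infty$, fix $\varepsilon\in(0,1)$, and let $J=[\lfloor(1-\varepsilon)k\rfloor]$. Let $W\subseteq J$ be the positions where majority-vote errs, with ties decoded as $+1$. Then w.h.p.
$$\Big\|2\sum_{j\in W}\mathbf X_j-\boldsymbol\xi\Big\|_1\le C\Lambda\sqrt N .$$

*Proof.* Since $\mathbb E_{\mathbb Q}\|\boldsymbol\xi\|_1\le CN\omega=o(\Lambda\sqrt N)$, it suffices to bound the sum of columns. Work under $\mathbb P$ with $\mathbf u$ fixed, and take $\boldsymbol\sigma\in\{\pm1\}^N$. Given $s_j$, the column $\mathbf X_j$ is uniformly permuted, and the mean of $\langle\boldsymbol\sigma,\mathbf X_j\rangle$ is at most $|s_j|$. By (F2),
$$\mathbb E_{\mathbb P}\big[e^{\langle\boldsymbol\sigma,\mathbf X_j\rangle/\sqrt N}\,\big|\,s_j\big]\le e^{2+|s_j|/\sqrt N}.$$
An increasing and a decreasing function of $|s|$ are negatively correlated. Together with (2), this gives
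$$\mathbb E_{\mathbb P}\big[\mathbb 1\{s\le0\}e^{|s|/\sqrt N}\big]\le e^{-\beta N}\,\mathbb E_{\mathbb P_0}e^{-|L|/2}\;\mathbb E_{\mathbb P_0}e^{|s|/\sqrt N}\le CH_N .$$
The columns are independent, and $j\in W$ implies $s_j\le0$. Hence
$$\mathbb E_{\mathbb P}\exp\Big(\Big\langle\boldsymbol\sigma,\sum_{j\in W}\mathbf X_j\Big\rangle\Big/\sqrt N\Big)\le(1+CH_N)^k\le e^{C\Sigma}.$$
A union bound over $\boldsymbol\sigma$ gives $\mathbb P\big(\|\sum_{j\in W}\mathbf X_j\|_1>(C+1)\Lambda\sqrt N\big)\le2^Ne^{-\Lambda}$. Now apply Lemma 2(2). ∎

### B. The Reconstruction Threshold

**Theorem 2.** Consider either channel under the standing assumption, and let $N=N(k)$ satisfy $\Gamma\to\infty$. For every fixed $\varepsilon_0>0$, w.h.p.
$$\big|\ln|U|-(\Sigma-\Phi)_+\big|\le\varepsilon_0(\Sigma+\Phi).$$
If $\Sigma\le(1-\varepsilon_0)\Phi$, then $U=\{\mathbf u\}$ w.h.p. If $\Sigma\ge(1+\varepsilon_0)\Phi$, then every decoder fails w.h.p.

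*Proof.* Fix $\varepsilon>0$, small in terms of $\varepsilon_0$, and put $d_0=N/\ln^2\Gamma$. Steps 1 and 2 bound the number of feasible sets from above, according to their size $d$. Step 3 bounds it from below.

*Step 1: sets with $\min(d,k-d)\le d_0$.* The set $[k]$ is never feasible, since $\Delta>0$. So let $r=\min(d,k-d)\in[1,d_0]$.

If $\beta N\ge3$, then by Lemma 3 the expected number of feasible sets with $d>k/2$ is at most $2^ke^{-k}=o(1)$. This case always applies to the up-to-$t$ channel, where $\beta N\asymp\Gamma^2$. If $\beta N<3$, the channel is exact-$t$, and any two spheres share at most $2\binom{k-2}{t-1}$ points [2, Th. 2]. Thus $\rho_d\le\frac{2t(k-t)}{k(k-1)}\le\frac23$.

Lemma 1 gives $ke^{-\beta N}\le C\Gamma\Lambda$. Using $\binom kd\le(ek/r)^r$, we find in all remaining cases that
$$\binom kd\rho_d^N\le\exp\Big(r\ln\frac{C\Gamma\Lambda}r-cN\min(1,\sqrt r/\omega)\Big).$$
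Since $\sqrt{r/N}\,\ln\Gamma\le1$,
$$r\ln\frac{C\Gamma\Lambda}r=r\ln\frac{C\Gamma^2N}r+r\ln\frac\Lambda{N\Gamma}\le C\sqrt{rN}+r\ln\frac\Lambda{N\Gamma}.$$
Uniformly in $r\le d_0$, the first term is $o\big(N\min(1,\sqrt r/\omega)\big)$. The second is at most $r\Lambda/N=o(\Lambda)$, and it is negative if $\Sigma\le\Phi$.

The expected number of nonempty feasible sets in this range is therefore at most $e^{o(\Lambda)}$. If $\Sigma\le\Phi$, then using $N/\omega\ge\Gamma$ it is at most
$$o(1)+2Ne^{-cN}+2\sum_{r\ge1}e^{-c\Gamma\sqrt r}=o(1).$$

*Step 2: sets with $\min(d,k-d)>d_0$.* Let $G$ be the event that
$$\sum_j\ell_j\le\Sigma+\varepsilon\Lambda\quad\text{and}\quad\frac\theta2\sum_i\xi_i\le\varepsilon\Lambda .$$
It holds w.h.p., by Lemma 2 and Markov's inequality. For a set $D$, define
$$M_D=\prod_{j\in D}\frac1{1+e^{L_j}}\prod_{j\notin D}\frac1{1+e^{-L_j}}=\exp\Big(-\sum_j\ell_j-\sum_{j\in D}L_j\Big).$$
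By (1), $\sum_{j\in D}L_j=\frac\theta2\sum_i(\xi_i-\xi_i')$. So if $G$ holds and $D$ is feasible, then $M_D\prod_ig(\xi_i')\ge e^{-\Sigma-2\varepsilon\Lambda}$. With (4), this gives
$$\mathbb Q(G,\ D\text{ feasible})\le e^{\Sigma+2\varepsilon\Lambda}\;\mathbb E_{\mathbb P}[M_D]\;\mathbb E_{\mathbb P_D}\prod_{i=1}^N\frac{g(\xi_i)g(\xi_i')}z, \tag{8}$$
where $\mathbb P_D$ is the law with density proportional to $M_D$ with respect to $\mathbb P$.

Under $\mathbb P_D$ the columns are independent. Flipping one entry changes the probability of its column by a factor of at most $e^{3\theta}$. Hence, given the earlier rows, the entries of row $i$ are independent signs with probabilities in $[c,1-c]$.

The pair $(\xi_i,\xi_i')$ determines the sums of row $i$ over $D$ and over its complement. By (F1), it takes each value with conditional probability at most $C/\sqrt{d(k-d)}$. The conditional mean of the $i$th factor in (8) is thus at most
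$$\frac{C\omega^2}{z\sqrt{d(k-d)}}\le\frac{C\omega}{\sqrt{d_0}}=\frac{C\ln\Gamma}\Gamma .$$
Now $\sum_{D\subseteq[k]}M_D=1$ identically. Summing (8) over the sets in this range gives at most
$$e^{\Sigma+2\varepsilon\Lambda}\Big(\frac{C\ln\Gamma}\Gamma\Big)^N\le e^{\Sigma-\Phi+3\varepsilon\Lambda}.$$
Steps 1 and 2 and Markov's inequality prove the upper bound on $\ln|U|$. They also prove that $|U|=1$ w.h.p. when $\Sigma\le(1-\varepsilon_0)\Phi$.

*Step 3: the lower bound.* Take $J$ and $W$ as in Lemma 4. Let $\hat{\mathbf u}_J$ be the majority-vote on $J$, which is a function of the submatrix $\mathbf Y_J$. Define $\mathbf r\in\mathbb Z^N$ by $r_i=\Delta-\sum_{j\notin J}X_{ij}$, and let
$$U'=\{\mathbf v\in\{\pm1\}^J:\mathbf Y_J\mathbf v-\mathbf r\in\Xi^N\}.$$
This set depends only on $(\mathbf Y_J,\mathbf r)$. Completing its elements with the true bits outside $J$ shows that $|U|\ge|U'|$. By (4), (F1) and Lemma 2(1), the joint mass function satisfies
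$$\mathbb Q(\mathbf u_J,\mathbf Y_J,\mathbf r)\le\Big(\frac C{\omega\sqrt\varepsilon}\Big)^N\,\mathbb P(\mathbf Y_J)\,e^{-\sum_{j\in J}\ell_j}\,\mathbb 1\{\mathbf u_J\in U'\}. \tag{9}$$

Observe that $\mathbf r-\mathbf Y_J\hat{\mathbf u}_J=2\sum_{j\in W}\mathbf X_j-\boldsymbol\xi$. By Lemmas 2(3) and 4, w.h.p.
$$\sum_{j\in J}\ell_j\ge\Sigma-2\varepsilon\Lambda\quad\text{and}\quad\|\mathbf r-\mathbf Y_J\hat{\mathbf u}_J\|_1\le C\Lambda\sqrt N .$$
An $\ell_1$-ball of integer radius $B$ in $\mathbb Z^N$ has at most $2^N\binom{N+B}N$ points. So for each $\mathbf Y_J$, the second condition allows at most $(C\Lambda/\sqrt N)^N$ values of $\mathbf r$. Summing (9), we get for every $M$
$$\mathbb Q(|U|\le M)\le o(1)+Me^{-\Sigma+2\varepsilon\Lambda}\Big(\frac{C\Gamma}{\sqrt\varepsilon}\cdot\frac\Lambda N\Big)^N\le o(1)+Me^{-\Sigma+\Phi+3\varepsilon\Lambda}.$$
The last step uses $N\ln(\Lambda/N)=o(\Lambda)$. Taking $M=e^{\Sigma-\Phi-4\varepsilon\Lambda}$ proves the lower bound on $\ln|U|$. If $\Sigma\ge(1+\varepsilon_0)\Phi$, then $M\to\infty$, and so $\mathbb E[1/|U|]\to0$. ∎

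### C. Explicit Thresholds and Redundancy

Let $Z$ be a standard normal variable, and put $\mathsf H(\gamma)=\mathbb E\ln(1+e^{-2\gamma-2\sqrt\gamma Z})$. This is the conditional entropy of a uniform bit sent over a Gaussian channel with signal-to-noise ratio $\gamma$. It is continuous and nonincreasing in $\gamma$.

**Corollary 3.** Under the standing assumption, the optimal decoder has the following thresholds.

1. On the exact-$t$ channel with $\lambda/\ln k\to\kappa\in[0,\infty)$, it is $\alpha(\kappa)k/\ln k$, where $\alpha(\kappa)$ is the unique solution of $\alpha=2\mathsf H(\kappa\alpha)$. For $\kappa=0$ this equals $2k/\log_2k$.
2. On the exact-$t$ channel with $\lambda/\ln k\to\infty$, it is $\beta^{-1}\ln(\lambda/\ln k)$.
3. On the up-to-$t$ channel, it is $\beta^{-1}\ln\lambda$.

*Proof.* Since $U$ shrinks as outputs are added, it suffices to apply Theorem 2 at fixed multiples of the claimed thresholds.

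For part 1, let $N=\lceil ak/\ln k\rceil$ with $a>0$ fixed. Then $\theta\sim2\delta$ and $N\delta^2\to a\kappa$. So $L$ converges in distribution to a normal variable with mean $2a\kappa$ and variance $4a\kappa$, and has bounded second moment. Hence $\Sigma/k\to\mathsf H(a\kappa)$, whereas $\Phi/k\to a/2$.

For the other parts, let $\nu\to\infty$ and $N=\lceil a\beta^{-1}\ln\nu\rceil$. Lemma 1 gives
$$\Sigma/N=\lambda\,\nu^{-a+o(1)}. \tag{10}$$
In part 2, take $\nu=\lambda/\ln k$. Then $\ln k/\ln N=\nu^{o(1)}$. Indeed, $N\le k$; moreover $N\ge\sqrt k$ if $\lambda\le\sqrt k$, and $\ln k=\nu^{o(1)}$ otherwise. In part 3, take $\nu=\lambda$, so that $\Gamma\asymp\sqrt{\ln\lambda}$. In both cases $\Gamma\to\infty$ and $\Sigma/\Phi=\nu^{1-a+o(1)}$. ∎

**Example 1.** If $k-2t\sim k^{1-b}$ with $0<b<1/2$, then on both channels the optimal threshold is asymptotically a fraction $1-2b$ of the majority-vote threshold. If $k-2t\sim\sqrt k\ln k$, the fraction is asymptotically $2\ln\ln k/\ln k$ on the up-to-$t$ channel, and half of that on the exact-$t$ channel.

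Define the redundancy of a code $\mathcal C\subseteq\{\pm1\}^k$ to be $\ln(2^k/|\mathcal C|)$.

**Corollary 4.** In the setting of Theorem 2, fix $\varepsilon>0$. There are linear codes with redundancy at most $(\Sigma-\Phi)_++\varepsilon\Lambda$ and vanishing error probability. Every code with redundancy at most $\Sigma-\Phi-\varepsilon\Lambda$ has average error probability tending to one.

*Proof.* A nonempty feasible set passes $m$ uniformly random parity checks with probability $2^{-m}$. A union bound and Theorem 2 give the first claim.

For the second, note that $\mathbb Q(\mathbf Y\mid\mathbf v)\le M^{-1}\sum_{\mathbf v'}\mathbb Q(\mathbf Y\mid\mathbf v')$ for every $\mathbf v$ whenever $|U|>M$. The law of $|U|$ does not depend on the input. So any decoder has average success probability at most $\mathbb Q(|U|\le M)+2^k/(M|\mathcal C|)$. Take $M=e^{\Sigma-\Phi-\varepsilon\Lambda/2}$. ∎

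## IV. Weighted Majority-Vote Decoders

Theorem 2 gives no efficient way to find the unique candidate. In this section we obtain efficient decoders by weighting the outputs. Weighting was proposed for the exact-$t$ channel in [2], where the weights change from position to position. The decoders below are different.

### A. The Best Weights for the Exact-$t$ Channel

Call $\mathbf w\in\mathbb R^N$ *correct* if $\operatorname{sign}(\sum_iw_i\mathbf y_i)=\mathbf u$, that is, if $\langle\mathbf w,\mathbf X_j\rangle>0$ for all $j$. By Gordan's theorem of the alternative, correct weights exist if and only if
$$\mathbf X\mathbf v\ne\mathbf 0\quad\text{for every nonzero }\mathbf v\ge\mathbf 0. \tag{11}$$
Substituting $\mathbf v[j]=1-\mathbf u[j]\mathbf x[j]$ shows that (11) holds if and only if $\mathbf u$ is the only point of the polytope
$$\{\mathbf x\in[-1,1]^k:\mathbf Y\mathbf x=\Delta\mathbf 1\}.$$
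The *LP decoder* returns this point when it is unique, and declares failure otherwise. It runs in polynomial time and succeeds exactly when correct weights exist. Relaxations of this kind were studied in [14], and the related separability problem for Gaussian data in [15].

**Theorem 5.** Consider the exact-$t$ channel with $p_0\le p<1/2$ and $N\to\infty$. There are constants $c_1,C_1>0$, depending only on $p_0$, for which the following hold.

1. If $\Sigma\ge C_1N$, then w.h.p. no correct weights exist.
2. If $\Sigma\le c_1N$, then w.h.p. the LP decoder succeeds.

Part 1 uses Cover's counting argument [16]. Part 2 uses Mendelson's small-ball method [17] on a cone, as in [18]. Our cone depends on the outputs, and we recover independence by taking differences of pairs of rows.

*Proof.* For part 1, consider the first $\lfloor k/2\rfloor$ columns under $\mathbb P$. The law of a column is a mixture containing the symmetric component $\min(\mathbb P(\mathbf x),\mathbb P(-\mathbf x))$, which has mass $2\pi_N$. Let $M\sim\mathrm{Bin}(\lfloor k/2\rfloor,2\pi_N)$ count the columns drawn from this component.

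Linear forms on $\mathbb R^N$ produce at most $\sum_{i\le N}\binom Mi\le2^N(3/2)^M$ strict sign patterns on $M$ vectors [16]. By symmetry, the $\mathbb P$-probability that some form is positive on all these columns is at most $2^N\mathbb E(3/4)^M\le2^Ne^{-c\Sigma}$. Lemma 2(2) finishes part 1.

For part 2, we choose a small constant $h_0$, and then a much smaller $c_1$. Since (11) persists when rows are added, and $\Sigma\le k$, we may assume $N\le\lceil k/c_1\rceil$.

*Step 1: the case $H_N>h_0$.* Here $N\ge h_0k/c_1$. Any fixed $\mathbf v\ne\mathbf 0$ has a nonzero inner product with a random row with probability at least $p(1-p)$. For constant $\mathbf v$, this holds because $\Delta\ne0$. Otherwise, pick two positions where $\mathbf v$ differs. The row also differs there with probability at least $2p(1-p)$, and swapping those two entries changes the inner product.

Each new row therefore raises the rank with probability at least $p(1-p)$, until the rank is $k$. For small $c_1$, the matrix $\mathbf X$ has rank $k$ w.h.p., and (11) holds. From now on, assume $H_N\le h_0$.

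*Step 2: pairing the rows.* Let $n=\lfloor N/2\rfloor$. For $i\in[n]$, let $\mathbf b_i$ be half the difference of rows $2i-1$ and $2i$, and let $I_i$ be its support. Reveal the sum of each pair of rows, and the last row if $N$ is odd. This determines all $L_j$ and $I_i$. Given these data, the $\mathbf b_i$ are independent, and each is uniform among the sign vectors on $I_i$ with sum zero.

Let $\psi(x)=1+x^2$ for $x\le0$ and $\psi(x)=e^{-x}$ for $x\ge0$, and put $\Psi=\sum_j\psi(L_j)$. W.h.p. the revealed data have three properties:

- (a) $\Psi\le C\min(c_1N,h_0k)$.
- (b) $|I_i|\ge p(1-p)k$ for all $i$.
- (c) Every $j$ with $L_j\le\sqrt N$ belongs to at least $n/4$ of the sets $I_i$.

For (a), Lemma 1 and (F3) bound both the mean and the variance of $\Psi$ by $C\Sigma$, so Chebyshev's inequality applies. For (b), $|I_i|$ is twice a hypergeometric variable of mean $p(1-p)k$, so (F2) applies. For (c), we use (2) and Lemma 1 to bound the expected number of exceptions by
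$$ke^{-\beta N+\sqrt N/2}e^{-n/8}\le CN^{3/2}e^{\sqrt N/2-n/8}=o(1).$$

Condition on data satisfying (a)–(c). A unit vector that violates (11) is orthogonal to every $\mathbf b_i$ and belongs to
$$T=\Big\{\mathbf v\ge\mathbf 0:\|\mathbf v\|_2=1,\ \sum_j\mathbf v[j]L_j=0\Big\}.$$
This set is now fixed, and we may assume it is nonempty.

*Step 3: a bound for each vector.* For $\mathbf v\in T$, the Cauchy–Schwarz inequality gives
$$\|\mathbf v\|_1\le\sum_j\mathbf v[j](1-L_j)_+\le\sqrt{2\Psi},\qquad \sqrt N\sum_{j:L_j>\sqrt N}\mathbf v[j]\le\sum_j\mathbf v[j](-L_j)_+\le\sqrt\Psi .$$
For small $c_1$, at least half of $\|\mathbf v\|_2^2$ therefore lies on the positions covered by (c).

Let $\sigma_i^2\le1$ be the sum over $I_i$ of the squared deviations of $\mathbf v$ from its mean on $I_i$. For small $h_0$,
$$\sum_i\sigma_i^2\ge\sum_i\Big(\sum_{j\in I_i}\mathbf v[j]^2-\frac{\|\mathbf v\|_1^2}{|I_i|}\Big)\ge\frac n8-Ch_0n\ge\frac n{16}.$$
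The variable $\langle\mathbf b_i,\mathbf v\rangle$ is twice the sum of a random half of these deviations. Its second moment is $\sigma_i^2|I_i|/(|I_i|-1)$, and by (F2) its fourth moment is at most $C\sigma_i^4$. By the Paley–Zygmund inequality, its absolute value is at least $\sigma_i/2$ with probability at least $c$. With $\phi(x)=\min(|x|,1)$, we conclude that
$$\sum_i\mathbb E\,\phi(\langle\mathbf b_i,\mathbf v\rangle)\ge c\sum_i\sigma_i^2\ge cN\qquad\text{for all }\mathbf v\in T. \tag{12}$$

*Step 4: uniformity over $T$.* Let
$$F=\sup_{\mathbf v\in T}\sum_i\big(\mathbb E\,\phi(\langle\mathbf b_i,\mathbf v\rangle)-\phi(\langle\mathbf b_i,\mathbf v\rangle)\big),\qquad \mathbf g=\frac1{\sqrt N}\sum_i\epsilon_i\mathbf b_i,$$
where the $\epsilon_i$ are independent fair signs. The function $\phi$ is 1-Lipschitz and $\mathbf g$ is symmetric. So the symmetrization and contraction inequalities [19] give $\mathbb EF\le C\sqrt N\,\mathbb E\sup_{\mathbf v\in T}\langle\mathbf g,\mathbf v\rangle_+$.

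For $\mathbf v\in T$,
$$\langle\mathbf g,\mathbf v\rangle=\sum_j(\mathbf g[j]-L_j)\mathbf v[j]\le\Big(\sum_j(\mathbf g[j]-L_j)_+^2\Big)^{1/2}.$$
Moreover, $\mathbb E(\mathbf g[j]-L_j)_+^2\le\sqrt e\,\psi(L_j)$. For $L_j\le0$ this is a second-moment bound. For $L_j>0$ it follows from $x_+^2\le e^x$ and $\mathbb Ee^{\mathbf g[j]}\le\sqrt e$.

Thus $\mathbb EF\le C\sqrt{N\Psi}\le C\sqrt{c_1}\,N$. Changing one $\mathbf b_i$ changes $F$ by at most $1$, so $F\le\mathbb EF+N^{2/3}$ w.h.p. by the bounded-differences inequality. For small $c_1$, (12) now shows that $\sum_i\phi(\langle\mathbf b_i,\mathbf v\rangle)>0$ throughout $T$. This proves (11). ∎

By (10) with $\nu=\lambda$, the LP decoder has threshold $\beta^{-1}\ln\lambda$ when $\lambda\to\infty$. This matches Corollary 3 to first order whenever $\ln\lambda/\ln\ln k\to\infty$. When $\lambda=O(1)$, Lemma 1 gives $H_N\asymp1$ for $N\le k$, so $\Theta(k)$ outputs are necessary and sufficient for this decoder.

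**Remark 2.** If $p$ is also bounded away from $1/2$, the three exact-$t$ decoders differ only in lower-order terms. By Lemma 1 and Theorems 1, 5 and 2, their transitions occur at
$$\beta N=\ln k-\tfrac12\ln\ln k,\qquad \beta N=\ln k-\tfrac32\ln\ln k,\qquad \beta N=\ln k-\tfrac32\ln\ln k-\ln\ln\ln k,$$
each up to $O(1)$, for majority-vote, the LP decoder and the optimal decoder, respectively.

### B. A Linear-Time Decoder for the Up-to-$t$ Channel

Say that an output $\mathbf y$ *rejects* an estimate $\hat{\mathbf u}$ if $d_{\mathrm H}(\mathbf y,\hat{\mathbf u})>t$. The next decoder starts from a majority-vote and corrects it by votes in which only rejecting outputs take part. Updating only on violated constraints is the idea of the perceptron [20].

**Algorithm 1.** Let $h=\ln\lambda$ and $W_r=4^{-r}(h\delta)^{-2}$. Let $K$ be a large constant depending on $p_0$.

1. Let $\hat{\mathbf u}$ be the majority-vote of the first $\lceil\beta^{-1}(h+3\ln h)\rceil$ outputs, with ties broken arbitrarily.
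2. For $r=0,1,\dots$, while $W_r\ge1$:
   - Take $n_r=\lceil K(r+1)2^{-r}\delta^{-2}\rceil$ fresh outputs.
   - For each $j$, let $v_j$ be the sum of $\mathbf y[j]\hat{\mathbf u}[j]$ over those that reject $\hat{\mathbf u}$.
   - Flip every position $j$ of $\hat{\mathbf u}$ with $v_j\le-n_r\delta/2$.
3. Return $\hat{\mathbf u}$.

**Theorem 6.** On the up-to-$t$ channel with $p_0\le p<1/2$ and $\lambda\to\infty$, Algorithm 1 returns $\mathbf u$ w.h.p. It uses $N=(1+o(1))\beta^{-1}\ln\lambda$ outputs and $O(Nk)$ arithmetic operations, and thus attains the threshold of Corollary 3.

*Proof.* There are at most $1+\log_2(1/\delta)$ rounds, and $\sum_rn_r=O(\delta^{-2})$. This gives the stated costs.

We show that w.h.p. at most $W_r$ positions are wrong after $r$ rounds, for every $r$. After the initial vote, the expected number of wrong positions is at most $ke^{-h}h^{-3}=W_0/h$. Markov's inequality settles $r=0$.

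Suppose that round $r$ starts with a set $D$ of $d\le W_r$ wrong positions. Note that $d\le\delta^{-2}=o(k)$. For a fresh error row $\mathbf x$, let $a=\sum_{j\in D}\mathbf x[j]$. Let $R$ be the indicator of rejection, which occurs when $\xi<2a$.

Flipping $D$ permutes the rows in the ball that do not reject. Hence $\mathbb E_{\mathbb Q}[(1-R)\mathbf x[j]]=0$ for $j\in D$, and (5) gives $\mathbb E_{\mathbb Q}[R\,\mathbf x[j]]=\delta'$. So for $j\in D$, each output contributes $-\delta'\le-\delta$ to the mean of $v_j$. For $j\notin D$, symmetry shows that it contributes
$$\frac{\mathbb E_{\mathbb Q}[R(\Delta+\xi-a)]}{k-d}\ge-\frac{d\,\delta'}{k-d}\ge-\frac\delta4 .$$
The second moment of each contribution is $\mathbb E_{\mathbb Q}R$. By (4), and (F1) applied outside $D$,
$$\mathbb E_{\mathbb Q}R\le\frac{\mathbb P(0\le\xi<2a)}z\le\frac{C\,\mathbb E_{\mathbb P}|a|}{z\sqrt{k-d}}\le C\delta(\sqrt d+\delta d)\le C\delta\sqrt{W_r}.$$
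By Bernstein's inequality and $W_r\ge1$, any given position is wrong after the round with probability at most
$$\exp\big(-cn_r\delta/\sqrt{W_r}\big)\le e^{-cK(r+1)h}\le\lambda^{-2(r+1)},$$
provided $K$ is large. By Markov's inequality, more than $W_{r+1}$ positions are wrong with probability at most $\lambda h^2(4/\lambda^2)^{r+1}$. These bounds sum to $o(1)$ over $r\ge0$. When the loop ends we have $W_r<1$, so no position is wrong. ∎

## V. Conclusion

We determined the sharp threshold for reconstruction from random outputs with linearly many substitutions. The result covers every such $t<k/2$ on the exact-$t$ channel, and those with $(k-2t)/\sqrt k\to\infty$ on the up-to-$t$ channel. In both cases, reconstruction becomes possible when the checks, worth $N\ln(\sqrt N/\omega)$ nats, outweigh the $kH_N$ nats left by the votes. Weighted votes attain this threshold to first order throughout that range on the up-to-$t$ channel, and on the exact-$t$ channel when $(k-2t)/\sqrt k$ outgrows every power of $\ln k$.

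The main remaining question is computational. At $t=(k-1)/2$, about $2k/\log_2k$ exact-$t$ outputs determine the sequence, while any single weighted vote needs $\Omega(k)$. We do not know whether a polynomial-time decoder can succeed with $o(k)$ outputs there. Our results concern random outputs and do not settle the worst-case conjecture of [2].
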